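# Best approximation versus truncation in sparse recovery from function samples – Guarantees, sampling designs and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for Square Root Lasso and Orthogonal Matching Pursuit on a search space $V_J$ usually contain the truncation error $\|f-P_Jf\|_\infty$. We ask how many samples it costs to replace this term by the uniform distance from $f$ to $V_J$ when no de la Vallée Poussin operator is available. For the trigonometric system, any dimension and any $J$, it costs nothing: at sparsity $n$, it suffices to take $O(n\log^2n\log|J|)$ points from a random arithmetic progression. Independent uniform points cannot achieve this. For suitable $J$, every decoder needs about $\sqrt{n|J|}$ of them, and for a certain $\pm1$-valued basis the same lower bound holds for all point sets. Conversely, up to logarithmic factors, $\sqrt{n|J|}$ independent points suffice in every bounded orthonormal system if the error is measured in $L_r$ with $r\le 3/2$, and $n^{3/4}\sqrt{|J|}$ suffice in $L_2$. We also obtain a dimension-free inequality between sampling widths, best $n$-term widths and Kolmogorov widths on the torus.

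## 1 Introduction

Let $\mathcal B=\{b_j: j\in I\}$ be a countable, uniformly bounded orthonormal system of continuous functions in $L_2(\Omega,\mu)$, where $\mu$ is a probability measure. A decoder $T_{\mathbf X}$ builds an approximation of $f$ from its values at $\mathbf X=\{x^1,\dots,x^m\}$. Sparse decoders do so inside a search space $V_J=\operatorname{span}\{b_j:j\in J\}$ with $J$ finite. Their error therefore has two parts, one measuring the compressibility of $f$ and one measuring how well $V_J$ captures $f$.

Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich [13, Thm. 2.9] analysed Square Root Lasso (`rLasso`) and Orthogonal Matching Pursuit (`OMP`). For $m\gtrsim n\log^2n\log|J|$ iid points from $\mu$, they bound the $L_2$-error by a multiple of
$$n^{-1/2}\sigma_n(f)_{\mathcal A_1}+\|f-P_Jf\|_\infty ,$$
simultaneously for all $f$ in the Wiener space $\mathcal A_1$. Here $\sigma_n$ is the best $n$-term error with respect to the whole system and $P_J$ is the orthogonal projection. For trigonometric polynomials with frequencies in a cube, a second result [13, Thm. 4.1] has $\sigma_n(f)_\infty$ in place of the first term and the best approximation error
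$$E_J(f):=\inf_{v\in V_J}\|f-v\|_\infty$$
in place of the second. That result uses a de la Vallée Poussin operator and a larger cube as search space.

The truncation error can exceed $E_J(f)$ by a factor of order $\sqrt{|J|}$. For least squares, bounds in terms of the best approximation hold for every subspace [16]. This raises the question whether sparse recovery admits them for every $J$. Precisely, how many samples are needed for
$$\|f-T_{\mathbf X}f\|_q\le \Lambda\, n^{1/2-1/q}\big(n^{-1/2}\sigma_n(f)_{\mathcal A_1}+E_J(f)\big),\qquad f\in\mathcal A_1, \tag{W}$$
or for
$$\|f-T_{\mathbf X}f\|_q\le \Lambda\, n^{1/2-1/q}\big(\sigma_n(f)_{\infty}+E_J(f)\big),\qquad f\in C(\Omega), \tag{U}$$
to hold for $2\le q\le\infty$ with a moderate constant $\Lambda$? For $1\le r\le2$ we also consider the weaker inequality
$$\|f-T_{\mathbf X}f\|_r\le \Lambda\, D(f),\qquad D(f):=n^{-1/2}\sigma_n(f)_{\mathcal A_1}+E_J(f),\qquad f\in\mathcal A_1. \tag{W$_r$}$$

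**Contribution.** The answer depends on both the system and the sampling design. Let $|J|\le N$ and $L=\log(mN)$.

1. For the trigonometric system on $\mathbb T^d$, both decoders satisfy (W) and (U) with an absolute constant once $m\gtrsim n\log^2n\log N$ points are drawn from a random arithmetic progression (Theorem 4.1). The law of the points does not depend on the shape of $J$. The same design gives
$$\varrho_m(F)_{L_2}\lesssim\sigma_n(F)_\infty+d_N(F)_\infty$$
for every class $F\subset C(\mathbb T^d)$ (Corollary 4.3).

2. For iid uniform points on $\mathbb T$ and suitable $J$, even $(\mathrm W_1)$ requires
$$m\gtrsim \frac{\sqrt{nN}}{\Lambda^2\log^{3/2}N} \tag{1.1}$$
for every decoder, as long as $\Lambda\le cn^{1/3}$ and the right-hand side is sufficiently large compared with $n$ (Theorem 4.5). For a basis built from Paley matrices, (1.1) holds for every choice of points (Theorem 3.1).

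3. The square root of $N$ is the worst that can happen. For every bounded orthonormal system, $N\ge n^{3/2}$ and $\Lambda\asymp\log L$, iid points give (W) if $m\gtrsim L^6n^{3/4}\sqrt N$. They give $(\mathrm W_r)$ for $r\le3/2$ if $m\gtrsim L^6\sqrt{nN}$, which matches (1.1) up to logarithms. Inequality (U) behaves differently: it holds with $\Lambda\asymp L$ already for $m\gtrsim n^2+nL\log^2n$ (Theorem 2.8).

In $L_2$ we thus determine the power of $N$. We locate the power of $n$ only between $1/2$ and $3/4$.

**Related work and broader impact.** Bounds of type (U) go back to Jahn, Ullrich and Voigtlaender [7]. They assume an operator that is bounded in the uniform norm, reproduces $V_J$, preserves sparsity and has its range in a larger finite search space. Our results need no such operator. The Lebesgue-type inequalities of Dai and Temlyakov [6] have no second term, but the competing $n$-term sums must come from $J$. Adcock, Brugiapaglia and Gupta [1] recently replaced $\|f-P_Jf\|_\infty$, for iid points, by averages of $\ell_2$-tails of the coefficients. Theorem 4.5 shows that $E_J(f)$ is out of reach at their sample size. The lower bound previously available for (W) is $m\gtrsim n\log(|J|/4n)$, see [13, Thm. 3.6].

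Subsampled lattices have been used for least squares [2] and for sparse Fourier transforms [3], and random lattices handle arbitrary candidate sets in [8]. Using a random progression as a source of pairwise independent points is classical [5]. Our proofs also borrow Maurey's empirical method [15], the dimension count for polynomial powers of Latała and Nayar [10], and the duality behind Kashin's width estimates [9].

**Outline.** Section 2 proves the upper bounds for general systems. Section 3 contains the lower bound for arbitrary points. Section 4 treats the torus, and Section 5 lists what remains open. Two auxiliary proofs are given in Appendix A.

**Notation.** We write $\|\cdot\|_q$ for the norm of $L_q(\mu)$, $\|\cdot\|_\infty$ for the supremum norm, and $C(\Omega)$ for the bounded continuous functions. The empirical measure of $\mathbf X$ is $\mu_{\mathbf X}$, and $\|\cdot\|_{r,\mathbf X}$ is the norm of $L_r(\mu_{\mathbf X})$. The $s$-th largest of the numbers $|u(x^i)|$ is $u_s^*$, with $u^*_s=0$ for $s>m$.

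The space $\mathcal A_1$ consists of the series $f=\sum c_jb_j$ with $\|f\|_{\mathcal A_1}=\sum|c_j|<\infty$. For a subspace $V$, the uniform distance from $f$ to $V$ is $E_V(f)$. We put $e(t)=\exp(2\pi i t)$. Constants $c,C$ and those hidden in $\lesssim$ depend at most on $B=\sup_j\|b_j\|_\infty\ge1$.

## 2 Recovery guarantees via `rLasso` and `OMP`

Throughout this section,
$$|J|\le N,\qquad 2\le n\le\min\{m,N\},\qquad m\ge4,\qquad L=\log(mN)\ge 2,\qquad \varepsilon=n^{-1/2}.$$

The decoder `rLasso` minimizes $\|v\|_{\mathcal A_1}+\lambda\|f-v\|_{2,\mathbf X}$ over $v\in V_J$, with $\lambda\asymp\sqrt n$ as in [13, Prop. 2.6]. The decoder `OMP` performs $24n$ greedy selections among the normalized columns of $\mathbf A=m^{-1/2}(b_j(x^i))_{i\le m,\,j\in J}$ and returns the least-squares fit on the selected atoms. We write $H_{\mathbf X}$ for either one.

### 2.1 Analysis of the decoders

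We say that *RIP holds* if the restricted isometry constant of $\mathbf A$ satisfies $\delta_{26n}<1/13$. Two known results are needed.

**Proposition 2.1** ([13, Thm. 2.5, Props. 2.6 and 2.7]). *If RIP holds, then for all $f\in C(\Omega)$ and $v\in V_J$,*
$$\|v-H_{\mathbf X}f\|_2+n^{-1/2}\|v-H_{\mathbf X}f\|_{\mathcal A_1}\lesssim n^{-1/2}\sigma_n(v)_{\mathcal A_1}+\|f-v\|_{2,\mathbf X}.$$

The next lemma is a form of [4, Thm. 1.1] and is derived in Appendix A. It requires no orthogonality.

**Lemma 2.2.** *Let $0<\delta<1$ and $s\ge2$, and let $t_1,\dots,t_m$ be iid with law $\alpha$.*

*(i) Let $\phi_1,\dots,\phi_K$, $K\ge2$, be measurable and bounded by one. If $m\ge C_\delta s\log^2s\log K$, then with probability at least $1-1/K$ every $u=\sum z_j\phi_j$ satisfies*
$$\Big|\Big(\frac1m\sum_{i}|u(t_i)|^2\Big)^{1/2}-\|u\|_{L_2(\alpha)}\Big|\le\delta\big(\|u\|_{L_2(\alpha)}+s^{-1/2}\|z\|_{\ell_1}\big).$$

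*(ii) Let $\alpha$ be supported in $\mathbb Z\cap[-M,M]$, where $M\ge s$. If $m\ge C_\delta s\log^2s\log M$, then with probability at least $1-1/M$ the same inequality holds for all $u(t)=\int_{\mathbb T}e(t\theta)\,d\nu(\theta)$, with the total variation $\|\nu\|$ in place of $\|z\|_{\ell_1}$.*

Apply (i) to the functions $b_j/B$, $j\in J$, padded by zeros to $K=mN$, with $s=26nB^2$ and $\delta=1/100$. It follows that for iid points from $\mu$, RIP holds with probability at least $1-1/m$ if
$$m\ge CnL\log^2n. \tag{2.1}$$

What remains is to control the sample values of functions in the set
$$\mathcal K:=\{h\in\mathcal A_1:\ \|h\|_{\mathcal A_1}\le1,\ \|h\|_2\le\varepsilon,\ E_J(h)\le\varepsilon\}.$$
Let $\mathcal K^0$ consist of the elements of $\mathcal K$ with at most $n$ nonzero coefficients.

**Lemma 2.3.** *Suppose that RIP holds, and let $\Lambda\ge1$. If $\|h\|_{2,\mathbf X}\le\Lambda\varepsilon$ for all $h\in\mathcal K$, then $H_{\mathbf X}$ satisfies (W) with constant $C\Lambda$. If the bound holds for all $h\in\mathcal K^0$, then $H_{\mathbf X}$ satisfies (U) with constant $C\Lambda$.*

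*Proof.* Let $g=f$ in the first case, and let $g$ be any $n$-term sum in the second. Put
$$D=\|f-g\|_\infty+n^{-1/2}\sigma_n(g)_{\mathcal A_1}+E_J(f),\qquad h=g-P_Jg.$$
Since $h\perp V_J$, we have $\|h\|_2\le E_J(h)\le\|f-g\|_\infty+E_J(f)$. Hence
$$\|h\|_{\mathcal A_1}\le\sigma_n(g)_{\mathcal A_1}+\sqrt n\|h\|_2\le\sqrt nD.$$
So $h$ lies in $\sqrt nD\,\mathcal K$, respectively in $\sqrt nD\,\mathcal K^0$. For $v=P_Jg$ this gives
$$\|f-v\|_{2,\mathbf X}\le2\Lambda D,\qquad\|f-v\|_2\le2D,\qquad\|f-v\|_\infty\le2B\sqrt nD.$$
Since $\sigma_n(v)_{\mathcal A_1}\le\sigma_n(g)_{\mathcal A_1}$, Proposition 2.1 yields the claim for $q=2$ and $q=\infty$. Hölder's inequality covers the remaining $q$. ∎

As $\|h\|_\infty\le B$ on $\mathcal K$, RIP alone always gives $\Lambda\asymp\sqrt n$.

### 2.2 Functions close to the search space

The elements of $\mathcal K$ may involve infinitely many atoms, so Lemma 2.2 does not apply to them. The main observation of this section is that only $e^{O(qL)}$ atoms matter in $L_q$.

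**Lemma 2.4.** *For each even $q\ge2$ there is a set $I_q\subset I$ with $|I_q|\le(16B^2nN)^q$ such that*
$$\|h-h'\|_q\le5\varepsilon+\|P_{I_q}(h-h')\|_q\qquad\text{for all }h,h'\in\mathcal K.$$

*Proof.* Let $W$ be spanned by the products of $q/2$ atoms from $J$ and $q/2-1$ conjugates of such atoms. Then $\dim W\le N^q$. With $P_W$ the orthogonal projection onto $W$, put
$$\theta=(\varepsilon/4B)^q,\qquad I_q=\{j:\|P_Wb_j\|_2\ge\theta\}.$$
Bessel's inequality gives $\sum_j\|P_Wb_j\|_2^2\le\dim W$, and the bound on $|I_q|$ follows.

Let $u=h-h'$ and choose $w\in V_J$ with $\|u-w\|_\infty\le2\varepsilon$. Then $\|w\|_\infty\le4B$, and $\psi=w|w|^{q-2}$ belongs to $W$. Therefore
$$|\langle u-P_{I_q}u,\psi\rangle|\le\|u\|_{\mathcal A_1}\,\theta\,\|\psi\|_2\le2\theta(4B)^{q-1}\le\varepsilon^q.$$
Write $w=(w-u)+P_{I_q}u+(u-P_{I_q}u)$. Hölder's inequality gives
$$\|w\|_q^q=\langle w,\psi\rangle\le\big(2\varepsilon+\|P_{I_q}u\|_q\big)\|w\|_q^{q-1}+\varepsilon^q.$$
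Either $\|w\|_q\le\varepsilon$, or we may divide by $\|w\|_q^{q-1}>\varepsilon^{q-1}$. In both cases $\|w\|_q\le3\varepsilon+\|P_{I_q}u\|_q$. ∎

**Corollary 2.5.**

*(i) For $2\le\kappa\le(mN)^2$ there is a map $\Pi_\kappa:\mathcal K\to\mathcal K$ with at most $\exp(C\kappa^2L^2)$ values such that $\|h-\Pi_\kappa h\|_q\lesssim\varepsilon+q/\kappa$ for all real $q\ge2$.*

*(ii) For each even $q\ge2$ there is a map $\Pi^0_q:\mathcal K^0\to\mathcal K^0$ with at most $\exp(CnqL)$ values such that $\|h-\Pi_q^0h\|_q\le6\varepsilon$.*

*Proof.* (i) Let $q\le2\kappa$ be one of $2,4,8,\dots$, and put $k=\lceil\kappa^2/q\rceil$. The function $P_{I_q}h$ is a convex combination of $0$ and the functions $\pm2b_j$, $\pm2ib_j$ with $j\in I_q$. Draw $k$ terms independently from this combination. Hoeffding's inequality, applied pointwise and integrated, shows that some realization of their average is within $C\sqrt{q/k}\le Cq/\kappa$ of $P_{I_q}h$ in $L_q$. There are at most $(4|I_q|+1)^k\le\exp(C\kappa^2L)$ possible averages.

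Assign to each $h$ one such average for each of the $O(L)$ values of $q$. Group the elements of $\mathcal K$ by their lists of averages, and let $\Pi_\kappa$ select one representative per group. Lemma 2.4 gives the estimate for these $q$. For other $q\le\kappa$, round up to a power of two. For $q>\kappa$, use $\|h-\Pi_\kappa h\|_\infty\le2B$.

(ii) Round the at most $n$ nonzero coefficients of $P_{I_q}h$ to a square grid of mesh $\varepsilon/(4nB)$. There are at most $(Cn^3(1+|I_q|))^n$ outcomes. Two functions with the same outcome satisfy $\|P_{I_q}(h-h')\|_\infty\le\varepsilon$. Select representatives and apply Lemma 2.4. ∎

### 2.3 Recovery from iid samples

Now let $\mathbf X$ be iid from $\mu$. For $0\le u\le1$, the inequality $e^u\le1+2u$ gives the Chernoff bound
$$\mathbb P\Big(\sum_iu(x^i)\ge2m\int u\,d\mu+t\Big)\le e^{-t}. \tag{2.2}$$
The following lemma turns moment bounds into bounds on sample values. It is proved in Appendix A, and part (ii) adapts the argument of [10].

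**Lemma 2.6.** *Each of the following holds with probability at least $1-e^{-2L}$.*

*(i) Given $q\ge L$, $s\in\mathbb N$ and a family of at most $e^{qs}$ functions, every member $u$ satisfies $u_s^*\le e^4\|u\|_q$.*

*(ii) Given an even integer $p\ge L$, all $w\in V_J$ and $s\in\mathbb N$ satisfy $w_s^*\lesssim\big(1+\sqrt{N/(ps)}\big)\|w\|_p$.*

**Proposition 2.7.** *Each of the following holds with probability at least $1-C/m$.*

*(i) Let $1\le r\le2$ and $\vartheta=\max\{1/2,(2r-1)/4\}$. If $N\ge n^{3/2}$ and $m\ge L^6n^\vartheta\sqrt N$, then $\|h\|_{r,\mathbf X}\lesssim\varepsilon\log L$ for all $h\in\mathcal K$.*

*(ii) If $m\ge n^2$, then $\|h\|_{2,\mathbf X}\lesssim\varepsilon L$ for all $h\in\mathcal K^0$.*

*Proof.* We use $O(L^2)$ events. None depends on $h$, and each fails with probability at most $e^{-2L}$. This gives the stated probability.

(i) *Step 1: parameters.* Fix a height $\rho=2^l\varepsilon\le1$ with $l\in\mathbb N_0$. With a large constant $C_1$, put
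$$\kappa_*=L\sqrt{\varepsilon N/\rho},\qquad\kappa_0=L/\rho,\qquad\kappa_{j+1}=\sqrt{\kappa_j\kappa_*},$$
$$R=\lceil\log_2L\rceil,\qquad s=\lceil C_1L^3\kappa_*/\rho\rceil.$$
Since $N\ge\varepsilon^{-3}$, we have $\kappa_*\ge L/\varepsilon\ge\kappa_0$. Moreover $\kappa_*/\kappa_0\le e^{L/2}$, so $\kappa_R\ge\kappa_*/2$. For $h\in\mathcal K$ let $h_j=\Pi_{\kappa_j}h$.

*Step 2: the increments.* Let $j<R$ and $q=\rho\kappa_j\ge L$. Corollary 2.5 gives $\|h_{j+1}-h_j\|_q\lesssim\rho$. The number of possible differences is at most
$$\exp(2C\kappa_{j+1}^2L^2)=\exp(2Cq\,\kappa_*L^2/\rho)\le e^{qs}.$$
By Lemma 2.6(i), $(h_{j+1}-h_j)_s^*\lesssim\rho$.

*Step 3: the remainder.* Let $p$ be the least even integer with $p\ge\varepsilon\kappa_*$. Then $L\le p\le2\varepsilon\kappa_*$, and so $\|h-h_R\|_p\lesssim\varepsilon$. The function $h-h_R$ is uniformly within $2\varepsilon$ of some $w\in V_J$. Since
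$$ps\ge\varepsilon\kappa_*^2/\rho\ge\varepsilon^2N/\rho^2,$$
Lemma 2.6(ii) gives $(h-h_R)_s^*\lesssim\varepsilon(1+\rho/\varepsilon)\lesssim\rho$.

*Step 4: level sets.* Put $\tau=C_2R\rho$ with a large constant $C_2\ge2B$. By Steps 2 and 3, $|h-h_0|\le\tau$ at all but at most $(R+1)s$ sample points. Corollary 2.5 with $q=L$ and Markov's inequality give $\mu(|h-h_0|>\tau)\le e^{-L}\le1/m$.

There are at most $\exp(CL^4/\rho^2)\le e^s$ possible functions $h_0$. By (2.2) with $t=2s$, all of them satisfy
$$\mu_{\mathbf X}(|h_0|>2\tau)\le2\mu(|h_0|>2\tau)+2s/m.$$
Combining these estimates, we obtain
$$\mu_{\mathbf X}(|h|>3\tau)\le2\mu(|h|>\tau)+CRL^4\,\frac{\sqrt{\varepsilon N}}{m}\,\rho^{-3/2}. \tag{2.3}$$

*Step 5: summation.* The thresholds $\tau_l=C_2R2^l\varepsilon$ double at each step, and the last one is at least $B$. Pointwise we therefore have
$$|h|^r\le(3\tau_0)^r+\sum_l(6\tau_l)^r\mathbf 1_{\{|h|>3\tau_l\}},\qquad\sum_l\tau_l^r\mathbf 1_{\{|h|>\tau_l\}}\le2|h|^r.$$
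Together with (2.3) and $\|h\|_r\le\varepsilon$, this yields
$$\|h\|_{r,\mathbf X}^r\lesssim(R\varepsilon)^r+R^{r+1}L^5\,\frac{\sqrt{\varepsilon N}}m\max\{1,\varepsilon^{r-3/2}\}\lesssim(R\varepsilon)^r\Big(1+\frac{L^6n^\vartheta\sqrt N}m\Big).$$

(ii) Put $R=\lceil\log_2N\rceil$, $q_j=2^{j+1}\lceil L\rceil$, $h_j=\Pi^0_{q_j}h$ and $s=\lceil C_1nL\rceil$. There are at most $e^{q_js}$ differences $h_{j+1}-h_j$, and each has $L_{q_j}$-norm at most $12\varepsilon$. Hence $(h_{j+1}-h_j)^*_s\lesssim\varepsilon$ for $j<R$. Since $q_R\ge N$, the argument of Step 3 with $p=q_R$ gives $(h-h_R)_1^*\lesssim\varepsilon$.

Thus $|h-h_0|\lesssim L\varepsilon$ at all but $O(nL^2)$ sample points, and $|h-h_0|\le2B$ everywhere. Now apply (2.2) to the at most $\exp(CnL^2)$ functions $|h_0|^2/B^2$. We obtain
$$\|h\|_{2,\mathbf X}^2\lesssim L^2\varepsilon^2+nL^2/m\lesssim L^2\varepsilon^2. \qquad∎$$

**Theorem 2.8.** *Let $\mathcal B$ be any bounded orthonormal system, let $|J|\le N$, and let $\mathbf X$ be iid from $\mu$. Each of the following holds with probability at least $1-C/m$.*

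*(a) If $N\ge n^{3/2}$ and $m\ge CL^6n^{3/4}\sqrt N$, then $H_{\mathbf X}$ satisfies (W) with $\Lambda=C\log L$.*

*(b) If $N\ge n^{3/2}$ and $m\ge CL^6\sqrt{nN}$, then some decoder satisfies $(\mathrm W_r)$ for all $1\le r\le3/2$ with $\Lambda=C\log L$.*

*(c) If $m\ge n^2+CnL\log^2n$, then $H_{\mathbf X}$ satisfies (U) with $\Lambda=CL$.*

*Proof.* Parts (a) and (c) follow from (2.1), Lemma 2.3 and Proposition 2.7.

For (b) it suffices to take $r=3/2$. By [6, Thm. 1.1], if
$$m\ge Cn\log N\log^2(2n)\big(\log(2n)+\log\log N\big),$$
then $\|v\|_r^r\le2\|v\|_{r,\mathbf X}^r$ for all $3n$-term sums $v\in V_J$, except with probability $2\exp(-cm/(n\log^2(2n)))$. This applies here because $m\ge CL^6n$.

Suppose that $f,f'\in\mathcal A_1$ agree on $\mathbf X$. Put $u=f-f'$ and $D=D(f)+D(f')$. Then $\sigma_{2n}(u)_{\mathcal A_1}\le\sqrt nD$ and $E_J(u)\le D$. Let $v$ consist of the $3n$ largest terms of $P_Ju$. Using Stechkin's inequality for the $L_2$-norm, we get
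$$\|P_Ju-v\|_2\le D,\qquad\|P_Ju-v\|_{\mathcal A_1}\le\sqrt nD.$$
As in Lemma 2.3, $\|u-P_Ju\|_2\le D$ and $\|u-P_Ju\|_{\mathcal A_1}\le(1+\sqrt2)\sqrt nD$. Hence $h=u-v$ lies in $4\sqrt nD\,\mathcal K$. Since $v=-h$ on $\mathbf X$, Proposition 2.7(i) gives
$$\|f-f'\|_r\le\|h\|_r+2\|h\|_{r,\mathbf X}\lesssim\big(D(f)+D(f')\big)\log L. \tag{2.4}$$

Given the samples of $f$, consider the infimum of $D(f')$ over all interpolants $f'\in\mathcal A_1$. If it is positive, return an interpolant that attains it within a factor of two. If it is zero, then by (2.4) a minimizing sequence converges in $L_r$, and we return its limit. In both cases (2.4) proves (b). ∎

## 3 Minimal number of samples – instance optimality

The lower bounds rest on a fooling function. Suppose that $h\in\mathcal A_1$ satisfies
$$h|_{\mathbf X}=0,\qquad\|h\|_1\ge\frac12,\qquad n^{-1/2}\|h\|_{\mathcal A_1}+E_J(h)<\frac1{2\Lambda}. \tag{3.1}$$
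Every decoder treats $h$ and $-h$ alike, so its $L_1$-error is at least $1/2$ for one of them. Hence $(\mathrm W_1)$ fails, and so do (W) and all $(\mathrm W_r)$.

We construct $h$ as a constant minus narrow spikes at the sample points. The spikes have small Wiener norm thanks to atoms outside $J$, and they are uniformly close to $V_J$ because $J$ is random. For $m\ge n$ and $\Lambda\ge1$, both constructions use the parameters
$$k=\lceil2^{10}\Lambda^2m/n\rceil,\qquad s=2^7\Lambda^2m. \tag{3.2}$$
They satisfy
$$4\sqrt{m/k}\le\frac{\sqrt n}{8\Lambda},\qquad\sqrt{2m/s}=\frac1{8\Lambda}. \tag{3.3}$$

For a prime $p\equiv3\pmod4$, equip $\Omega_p=\mathbb F_p\cup\{\infty\}$ with the uniform measure. Let $\chi$ be the Legendre symbol, modified by $\chi(0)=-1$. For $j\in\mathbb F_p$ define
$$b_j(x)=\chi(x+j),\qquad b_j(\infty)=1.$$
Together with the constant function, these form an orthonormal basis, given by Paley's Hadamard matrix [14]. The *Paley basis* is the tensor product of these bases on $\Omega=\prod_p\Omega_p$. Its atoms are continuous and take only the values $\pm1$.

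**Theorem 3.1.** *Let $m\ge n$ and $1\le\Lambda\le c\sqrt n$. For the Paley basis there is an index set $J$ with*
$$|J|\le C\Lambda^4n^{-1}m^2\log^3m \tag{3.4}$$
*such that no set of $m$ points and no decoder satisfy $(\mathrm W_1)$ with constant $\Lambda$.*

*Proof.* For small $c$ we have $m\ge4$ and $k\le m$. Choose a prime $p\equiv3\pmod 4$ with $\sqrt p\ge4km^{2k+1}$ and $\log p\lesssim k\log m$. All functions below depend only on the coordinate in $\Omega_p$.

*Step 1: the search space.* Let $\alpha$ be uniform on the $p+1$ atoms on $\Omega_p$. Apply Lemma 2.2(i) with $\delta=1/2$ to the functions $b\mapsto b(x)$, $x\in\Omega_p$, which are orthonormal in $L_2(\alpha)$. We obtain a set $J$ of at most $Cs\log^2s\log p$ atoms such that
$$\sum_xz_xb(x)=0\ \text{ for all atoms }b\text{ in }J\qquad\Longrightarrow\qquad\|z\|_{\ell_2}\le s^{-1/2}\|z\|_{\ell_1}.$$
Add the constant atom to $J$. Then (3.4) holds. By duality and the Cauchy–Schwarz inequality,
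$$E_J(\mathbf 1_S)\le\sqrt{|S|/s}\qquad\text{for every }S\subset\Omega_p. \tag{3.5}$$

*Step 2: the spikes.* Given $\mathbf X$, choose $Y\subset\mathbb F_p$ with $|Y|=m$ such that $S=Y\cup\{\infty\}$ contains the $\Omega_p$-coordinates of all sample points. Let $\eta_x$, $x\in\mathbb F_p$, be independent random signs. Put
$$\Gamma=\mathbb E\Big(\sum_{y\in Y}\eta_y\Big)^{2k},\qquad Z_j=\sum_{y\in Y}b_j(y),\qquad g=\frac m{\Gamma p}\sum_{j\in\mathbb F_p}Z_j^{2k-1}b_j.$$

By Weil's bound [11, Thm. 5.41], the sum over $\mathbb F_p$ of the Legendre symbol of a product of $l\ge1$ distinct monic linear factors has modulus at most $(l-1)\sqrt p$. The modification at zero adds at most $l$. Repeated factors cancel in pairs because $\chi^2=1$. Thus, for any $x_1,\dots,x_l\in\mathbb F_p$ with $l\le2k$,
$$\Big|\frac1p\sum_j\prod_ib_j(x_i)-\mathbb E\prod_i\eta_{x_i}\Big|\le\frac{4k}{\sqrt p}\le m^{-2k-1}.$$

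By symmetry, $\mathbb E\big[(\sum_Y\eta_y)^{2k-1}\eta_x\big]=(\Gamma/m)\mathbf 1_Y(x)$. The odd moment $\mathbb E(\sum_Y\eta_y)^{2k-1}$ vanishes, which covers $x=\infty$. Expanding the powers of $Z_j$ therefore gives
$$\|g-\mathbf 1_Y\|_\infty\le\frac1m,\qquad\frac1p\sum_jZ_j^{2k}\le2\Gamma.$$
Counting the terms in which $k$ distinct signs occur twice each, we find $\Gamma\ge\binom mk(2k)!\,2^{-k}\ge(2mk/e^2)^k$. Hölder's inequality yields
$$\|g\|_{\mathcal A_1}\le2m\,\Gamma^{-1/(2k)}\le4\sqrt{m/k}.$$

*Step 3: the fooling function.* Let $h=(1-g)(1-\mathbf 1_S)$. It vanishes on $\mathbf X$ and is uniformly within $1/m$ of $1-\mathbf 1_S$. In particular $\|h\|_1\ge1/2$.

The indicator of a single point has $\mathcal A_1$-norm one, and $\sum_{y\in S}|1-g(y)|\le3$. Hence $\|h\|_{\mathcal A_1}\le4+4\sqrt{m/k}$. By (3.3) and (3.5),
$$n^{-1/2}\|h\|_{\mathcal A_1}+E_J(h)\le\frac4{\sqrt n}+\frac1{8\Lambda}+\frac1m+\frac1{8\Lambda}<\frac1{2\Lambda}$$
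if $c$ is small. This is (3.1). ∎

Choosing $m$ maximal subject to the right-hand side of (3.4) being at most $N$ gives (1.1). The range $\Lambda\le c\sqrt n$ is optimal, by the remark after Lemma 2.3.

## 4 The multivariate trigonometric system as a special case

Let $\mathcal B=\{e(\mathbf k\cdot x):\mathbf k\in\mathbb Z^d\}$ on $\mathbb T^d$, and let $2\le n\le N$. Put $\delta=10^{-3}$ and $M=\delta^{-6}N^5$. Draw $\xi,\omega$ uniformly from $\mathbb T^d$ and $t_1,\dots,t_m$ uniformly from $\{1,\dots,M\}$, all independently. The sample points are
$$x^i=\xi+t_i\omega,\qquad i=1,\dots,m,\qquad\text{where }m\ge Cn\log^2n\log N. \tag{4.1}$$
All constants in this section are absolute.

**Theorem 4.1.** *Let $J\subset\mathbb Z^d$ with $|J|\le N$. With probability at least $1-3/N$, the decoder $H_{\mathbf X}$ on the search space $V_J$ and the points (4.1) satisfies both (W) and (U) with an absolute constant $\Lambda$.*

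Along a progression, all characters become univariate exponentials, including those outside $J$. This leads to a discretization inequality on the whole Wiener space.

**Proposition 4.2.** *Let $V\subset C(\mathbb T^d)$ be any subspace of dimension at most $N$. With probability at least $1-3/N$, the points (4.1) satisfy, for all $h\in\mathcal A_1$,*
$$\big|\,\|h\|_{2,\mathbf X}-\|h\|_2\big|\le4E_V(h)+4\delta\big(\|h\|_2+n^{-1/2}\|h\|_{\mathcal A_1}\big). \tag{4.2}$$

*Proof.* The points of the full progression $\mathbf Y=(\xi+t\omega)_{t=1}^M$ are uniform and pairwise independent. Let $(v_l)$ be an orthonormal basis of $V$, and put
$$\Phi=\sum_l|v_l|^2,\qquad G=\{\Phi\le N^3/\delta^2\}.$$
Then $\mu(G^c)\le\delta^2/N^2$. By Markov's inequality, $\mu_{\mathbf Y}(G^c)\le\delta^2/N$ except with probability $1/N$.

Compare the Gram matrices of $(\mathbf 1_Gv_l)$ under $\mu_{\mathbf Y}$ and under $\mu$. By pairwise independence, their squared Frobenius distance has expectation at most
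$$\frac1M\int_G\Phi^2\,d\mu\le\frac{N^4}{\delta^2M}=\frac{\delta^4}N.$$
Except with probability $1/N$, the distance is at most $\delta^2$. In that case
$$\big|\,\|\mathbf 1_Gw\|_{2,\mathbf Y}-\|\mathbf 1_Gw\|_2\big|\le\delta\|w\|_2\qquad\text{for all }w\in V.$$

Given $h$, write $E=E_V(h)$ and $a=n^{-1/2}\|h\|_{\mathcal A_1}$, and let $w\in V$ be a best uniform approximant. Then $|h-\mathbf 1_Gw|\le E+\mathbf 1_{G^c}\|h\|_{\mathcal A_1}$. The right-hand side has $L_2$-norm at most $E+\delta a$ under both measures. Since $\|w\|_2\le\|h\|_2+E$, we obtain
$$\big|\,\|h\|_{2,\mathbf Y}-\|h\|_2\big|\le3E+2\delta a+\delta\|h\|_2. \tag{4.3}$$

Now condition on $\xi$ and $\omega$. We have
$$h(\xi+t\omega)=\int_{\mathbb T} e(t\theta)\,d\nu(\theta),$$
where $\nu$ places the mass $\hat h(\mathbf k)e(\mathbf k\cdot\xi)$ at $\mathbf k\cdot\omega$. Thus $\|\nu\|\le\|h\|_{\mathcal A_1}$. By Lemma 2.2(ii) with $s=n$, except with probability $1/M$, all $h$ satisfy
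$$\big|\,\|h\|_{2,\mathbf X}-\|h\|_{2,\mathbf Y}\big|\le\delta(\|h\|_{2,\mathbf Y}+a).$$
Together with (4.3), this gives (4.2). ∎

*Proof of Theorem 4.1.* Take $V=V_J$. For a $26n$-term sum $h\in V_J$, the right-hand side of (4.2) is at most $4\delta(1+\sqrt{26})\|h\|_2\le\|h\|_2/40$. Hence RIP holds. For $h\in\mathcal K$, (4.2) gives $\|h\|_{2,\mathbf X}\le6\varepsilon$. Now apply Lemma 2.3. ∎

For a class $F\subset C(\mathbb T^d)$, the sampling width $\varrho_m(F)_{L_q}$ is the infimum of the worst-case error over all sets of $m$ points and all decoders. The best $n$-term width and the Kolmogorov width are
$$\sigma_n(F)_\infty=\sup_{f\in F}\sigma_n(f)_\infty,\qquad d_N(F)_\infty=\inf_{\substack{V\subset C(\mathbb T^d)\\ \dim V\le N}}\ \sup_{f\in F}E_V(f).$$

**Corollary 4.3.** *For every $F\subset C(\mathbb T^d)$, $2\le q\le\infty$ and $m\ge Cn\log^2n\log N$,*
$$\varrho_m(F)_{L_q}\le Cn^{1/2-1/q}\big(\sigma_n(F)_\infty+d_N(F)_\infty\big).$$

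*Proof.* Let $D>\sigma_n(F)_\infty+d_N(F)_\infty$. Choose $V$ with $E_V\le D$ on $F$, and choose points satisfying (4.2). If $N<4$, use the design for $N=4$.

Suppose that $f,f'\in F$ have the same samples. Let $h$ be the difference of $n$-term sums that approximate them uniformly within $D$. Then
$$\|h\|_{2,\mathbf X}\le2D,\qquad E_V(h)\le4D,\qquad\|h\|_\infty\le\|h\|_{\mathcal A_1}\le\sqrt{2n}\,\|h\|_2.$$
Now (4.2) gives $\|h\|_2\le19D$, and hence $\|f-f'\|_q\lesssim n^{1/2-1/q}D$. The decoder may return any element of $F$ that matches the data. ∎

**Remark 4.4.** For $J=[-\ell,\ell]^d\cap\mathbb Z^d$, the result [13, Thm. 4.1] searches the cube of radius $(2d+1)\ell$ and uses $m\asymp dn\log^2n\log(2d\ell)$ samples. Theorem 4.1 searches $J$ itself and uses $m\asymp dn\log^2n\log(2\ell)$. For the hyperbolic cross $\{\mathbf k:\prod_i(1+|k_i|)\le\ell\}$ one has $\log|J|\lesssim\log(2d)\log(2\ell)$, see [12]. In that case (U) holds with a sample size that is only logarithmic in $d$.

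### 4.1 Minimal number of iid samples on the torus

The dependence between the points in (4.1) is essential.

**Theorem 4.5.** *Let $m\ge n$ and $1\le\Lambda\le cn^{1/3}$. There is a set $J\subset\mathbb Z$ satisfying (3.4) with the following property. If $x^1,\dots,x^m$ are iid uniform on $\mathbb T$, then with probability at least $1-1/m$ no decoder satisfies $(\mathrm W_1)$ with constant $\Lambda$.*

*Proof.* Take $k$ and $s$ from (3.2). For small $c$ we have $4k/m\le1/(8\Lambda)$. Put
$$Q=4m(2m+1)^{4k+2},\qquad\Delta(x)=\max\{0,\,1-Q\operatorname{dist}(x,\mathbb Z)\}.$$
The Fourier coefficients $\hat\Delta(l)$ are nonnegative and sum to one, and $\hat\Delta(l)\le Q/(\pi l)^2$ for $l\ne0$.

For $a\in\mathbb Z^m\setminus\{0\}$, the point $a\cdot\mathbf X=\sum a_ix^i$ is uniform on $\mathbb T$. There are at most $(2m+1)^{4k+2}$ vectors $a$ with $\|a\|_{\ell_1}\le4k+2$. So, with probability at least $1-1/m$,
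$$\operatorname{dist}(a\cdot\mathbf X,\mathbb Z)\ge2/Q\qquad\text{whenever }0<\|a\|_{\ell_1}\le4k+2. \tag{4.4}$$
We work on this event.

*Step 1: the search space.* Let $\alpha$ be the distribution $\hat\Delta$ conditioned on $|l|\le\lceil Qs\rceil$. The discarded mass is at most $1/s$. For a complex measure $\nu$ on $\mathbb T$, write $\check\nu(l)=\int e(lx)\,d\nu(x)$.

Lemma 2.2(ii) with accuracy $1/2$ gives a set $J$ of at most $Cs\log^2s\log(Qs)$ integers, not depending on $\mathbf X$, such that $\check\nu|_J=0$ implies $\|\check\nu\|^2_{L_2(\alpha)}\le\|\nu\|^2/s$. For such $\nu$,
$$\sum_l\hat\Delta(l)|\check\nu(l)|^2\le2\|\nu\|^2/s.$$
Add $0$ to $J$. Then (3.4) holds.

Let $u=\sum_i\Delta(\cdot-x^i)$ and $Z(l)=\sum_ie(-lx^i)$. We have
$$\int u\,d\nu=\sum_l\hat\Delta(l)Z(l)\check\nu(l),\qquad\sum_l\hat\Delta(l)|Z(l)|^2=\sum_{i,i'}\Delta(x^i-x^{i'})=m.$$
Duality and the Cauchy–Schwarz inequality give
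$$E_J(u)\le\sqrt{2m/s}. \tag{4.5}$$

*Step 2: coefficients of a power.* For unimodular $z_1,\dots,z_m$, expand
$$\Big(\sum_iz_i\Big)\Big|\sum_iz_i\Big|^{2k}=\sum_a\gamma_az^a.$$
The coefficients are nonnegative. Only exponents with $\sum a_i=1$ and $\|a\|_{\ell_1}\le2k+1$ occur. Let $\Gamma$ be the constant term of $|\sum z_i|^{2k+2}$. By symmetry, $\gamma_a=\Gamma/m$ for each standard unit vector $a$.

Put $S_r=\sum(\beta!)^{-2}$, where the sum runs over $\beta\in\mathbb N_0^m$ with $|\beta|=r$. Raising a zero entry of $\beta$ to one leaves $\beta!$ unchanged. This can be done in at least $m-r$ ways, and each result arises at most $r+1$ times. Hence
$$S_{r+1}\ge\frac m{2(r+1)}S_r\ge S_r\qquad(0\le r\le k).$$
It follows that
$$\Gamma=((k+1)!)^2S_{k+1}\ge(k+1)!\,(m/2)^{k+1}\ge\Big(\frac{m(k+1)}{2e}\Big)^{k+1}. \tag{4.6}$$

Every other exponent has the form $a=a_+-a_-$ with $j=|a_-|\ge1$. For such $a$,
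$$\gamma_a=\sum_{|\beta|=k-j}\frac{(k+1)!}{(a_++\beta)!}\,\frac{k!}{(a_-+\beta)!}\le(k+1)!\,k!\,S_{k-1}\le\frac{4k}m\cdot\frac\Gamma m. \tag{4.7}$$

*Step 3: the fooling function.* Define
$$g=\frac m\Gamma\sum_a\gamma_a\,\Delta(\cdot-a\cdot\mathbf X),\qquad h=1-g.$$
By (4.4) the triangles do not overlap. Thus $g(x^i)=1$ for all $i$, and (4.7) gives $\|g-u\|_\infty\le4k/m$. The support of $g$ has measure at most $2(2m+1)^{2k+1}/Q\le1/2$, so $\|h\|_1\ge1/2$.

The Fourier coefficients of $g$ are $(m/\Gamma)\hat\Delta(l)Z(l)|Z(l)|^{2k}$. Expanding $|Z(l)|^{2k+2}$ and using (4.4), we find $\sum_l\hat\Delta(l)|Z(l)|^{2k+2}=\Gamma$. Hölder's inequality and (4.6) give
$$\|g\|_{\mathcal A_1}\le m\,\Gamma^{-1/(2k+2)}\le3\sqrt{m/k}.$$
Finally, (3.3) and (4.5) yield
$$n^{-1/2}\|h\|_{\mathcal A_1}+E_J(h)\le\frac1{\sqrt n}+\frac3{8\Lambda}<\frac1{2\Lambda}$$
for small $c$. This is (3.1). ∎

The theorem extends to $\mathbb T^d$ by taking functions of the first variable.

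## 5 General discussion

The gap between the two designs on the torus is largest for small sparsity. Take $n=\lceil\log N\rceil$ and $\Lambda=C\log\log N$. By Theorems 2.8(a) and 4.5, the number of iid uniform points needed for (W) on the worst search space of dimension $N$ is $N^{1/2+o(1)}$. By Theorem 4.1, $O(\log^2N(\log\log N)^2)$ points from a progression suffice.

Three questions remain open:

- What is the exact power of $n$ for (W) in $L_2$?
- Can the factors $\log L$ and $L$ in Theorem 2.8, or the term $n^2$ in part (c), be reduced? Our lower bounds concern the Wiener form only.
- For which $J$ are iid points as good as the design (4.1)? The sets in Theorem 4.5 are random and contain very large frequencies, so the theorem gives no lower bound for cubes or hyperbolic crosses.

## Appendix A  Proofs for Section 2

*Proof of Lemma 2.2.* (i) We use [4, Thm. 1.1], with the corrected dependence on the accuracy recorded in [1, Thm. 2.6]. Apply it to the set of all $z$ with $\|z\|_{\ell_1}\le\sqrt s$ and $\|u\|_{L_2(\alpha)}\le1$. For $m\ge C_\delta s\log^2s\log K$, it states that
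$$\Big|\frac1m\sum_i|u(t_i)|^2-\|u\|^2_{L_2(\alpha)}\Big|\le\delta^2$$
uniformly on this set, except with probability $2\exp(-c_\delta m/s)\le1/K$. The two norms then differ by at most $\delta$. A general $z\ne0$ is reduced to this case by dividing by $\|u\|_{L_2(\alpha)}+s^{-1/2}\|z\|_{\ell_1}$.

(ii) Let $K=\lceil8\pi M\sqrt s/\delta\rceil$. Move the mass of $\nu$ to the nearest points of $K^{-1}\mathbb Z$. This does not increase $\|\nu\|$, and on $[-M,M]$ it changes $u$ by at most $\delta\|\nu\|/(8\sqrt s)$. Now apply (i) with accuracy $\delta/2$ to $\phi_j(t)=e(tj/K)$. ∎

*Proof of Lemma 2.6.* (i) Markov's inequality gives $\mu(|u|>e^4\|u\|_q)\le e^{-4q}$. A union bound over the family and over all $s$-element sets of sample indices bounds the failure probability by $e^{qs}m^se^{-4qs}\le e^{-2L}$.

(ii) Fix $s\le m$ and put $k=ps/2$. Consider the function
$$G_w(y_1,\dots,y_s)=\prod_{i=1}^sw(y_i)^{p/2}$$
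on $\Omega^s$. It is a homogeneous polynomial of degree $k$ in the coefficients of $w\in V_J$. Hence all $G_w$ lie in a space of dimension at most
$$\binom{N+k}k\le\big(e(1+N/k)\big)^k=:K_s.$$
Let $\Phi_s$ be the sum of the squared moduli of an orthonormal basis of this space in $L_2(\mu^s)$. Then $\int\Phi_s\,d\mu^s\le K_s$. Outside a null set that does not depend on $w$,
$$|G_w|^2\le\Phi_s\,\|G_w\|^2_{L_2(\mu^s)}=\Phi_s\,\|w\|_p^{ps}.$$

By Markov's inequality and a union bound, $\Phi_s\le e^{4Ls}K_s$ on every $s$-element subsample and for every $s$, except with probability $\sum_{s\ge1}m^se^{-4Ls}\le e^{-2L}$. Apply this to the $s$ sample points at which $|w|$ is largest. We obtain
$$w_s^*\le e^{4L/p}\Big(e\Big(1+\frac{2N}{ps}\Big)\Big)^{1/2}\|w\|_p.$$
Since $p\ge L$, the claim follows. ∎
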